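# Least Squares Matching by Way of a Determinant

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Brockett's matching theorem says that a sufficiently accurate best match between two sets of $m$ points is a local optimum of a quadratic function on the orthogonal group, and an attractor for the associated descent equation. We prove optimality by differentiating one determinant. The proof gives a global optimum, needs no accuracy hypothesis, and uses neither Birkhoff's theorem nor any combinatorial construction. We also show that a best match is an attractor exactly when no exchange of two partners gives an equally good match. This holds under the half-distance condition used in Brockett's argument, but it can fail under the weaker inequality printed in his theorem.

## INTRODUCTION

This paper gives a short proof of the main result of Brockett [1], his Theorem 5, which concerns the following question.

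**Matching Problem.** Given $x_1,\dots,x_m$ and $y_1,\dots,y_m$ in $\mathbb E^n$, put $c_{ij}=\|x_i-y_j\|^2$. Find a *best match*, that is, a permutation $\pi$ minimizing
$$\eta(\pi)=\sum_{j=1}^m c_{\pi(j)j}.$$

Let $\Pi$ be the permutation matrix with ones in the positions $(\pi(j),j)$. Let $Q_k=\operatorname{diag}(x_{1k},\dots,x_{mk})$ and $N_k=\operatorname{diag}(y_{1k},\dots,y_{mk})$ hold the $k$th coordinates of the points. For $\Theta=(\theta_{ij})$ in $O(m)$, Brockett considers
$$\phi(\Theta)=\sum_{k=1}^n\operatorname{tr}\Theta^TQ_k\Theta N_k=\sum_{i,j}\langle x_i,y_j\rangle\,\theta_{ij}^2 .$$
The rows and columns of $\Theta$ are unit vectors, so
$$f(\Theta):=\sum_{i,j}c_{ij}\theta_{ij}^2=\sum_i\|x_i\|^2+\sum_j\|y_j\|^2-2\phi(\Theta).\tag{1}$$
Since $f(\Pi)=\eta(\pi)$, the function $f$ extends the matching error to $O(m)$.

Brockett's theorem asserts that a sufficiently accurate best match $\Pi$ is a local minimum of this extension and an *attractor*, meaning an asymptotically stable equilibrium, for steepest descent. Two points in the printed statement need correction.

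The first is a sign. The statement speaks of a minimum of $\phi$, whereas (1) and the derivation in [1] call for a minimum of $f$, which is a maximum of $\phi$. For instance, if both lists consist of the numbers $0,1$, then $\phi=\theta_{22}^2$ is largest at the perfect match.

The second is the meaning of "sufficiently accurate." The argument in [1] assumes the half-distance condition
$$\|x_{\pi(i)}-y_i\|<\tfrac12\min_{j\ne i}\|y_i-y_j\|\quad\text{for all }i,\tag{2}$$
or the same with the two point sets interchanged. The statement assumes instead
$$\|x_{\pi(i)}-y_i\|^2\le\tfrac12\min_{j\ne i}\|x_i-x_j\|^2\quad\text{for all }i.\tag{3}$$

EXAMPLE. Let the $x$'s be $(\pm2,0)$ and the $y$'s be $(0,\pm1)$. Every $c_{ij}$ equals $5$, and (3) reads $5\le 8$. But $f$ is constant, so no point is an attractor. Thus (3) permits ties, and a Hessian test alone cannot establish optimality under it.

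Theorem 2 below covers both readings. It proves optimality with no accuracy assumption, and it proves attraction in every case in which attraction holds.

The proof in [1] passes through an analysis of the stationary points and Hessian of $\operatorname{tr}\Theta^TQ\Theta N$. Brockett and Wong [2] and Wong [3] went on to relate the stable points of such flows to local search by exchanges. Global optimality is also known: $(\theta_{ij}^2)$ is doubly stochastic, so Birkhoff's theorem [4] applies, as in the argument of Hoffman and Wielandt [5]. The work then lies in Birkhoff's theorem, which is usually proved by extracting perfect matchings or by perturbing along cycles. The most economical alternative we know is to construct dual potentials from inequalities on cycles; see Brezis [6].

Our contribution is a proof with no such combinatorial step. It uses the maximum modulus principle, and Hadamard's inequality in the form: *a complex square matrix whose columns are unit vectors has determinant of modulus at most one.* Placing costs in the exponents of the entries of a determinant is a familiar device in matching algorithms [7], and bounding a derivative by the maximum principle is familiar from Bernstein's inequality and the boundary Schwarz lemma. We have not found the two combined for this purpose.

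## OPTIMALITY FOR THE MATCHING PROBLEM

The expansion of a determinant already runs over all permutations, so there is no need to construct any. The special form of the costs plays no part.

**Theorem 1.** *Let $(c_{ij})$ be a real $m$ by $m$ matrix, and let $\mu$ be the least value of $\eta(\sigma)=\sum_jc_{\sigma(j)j}$ over all permutations $\sigma$. Then every $\Theta\in O(m)$ satisfies*
$$\sum_{i,j}c_{ij}\theta_{ij}^2\ge\mu .$$

**Proof.** For complex $z$ put
$$A(z)=\bigl(\theta_{ij}e^{-c_{ij}z}\bigr),\qquad g(z)=e^{\mu z}\det\bigl(\Theta^TA(z)\bigr).$$
Expanding $\det A(z)$ shows that $g$ is a linear combination of the functions $e^{-(\eta(\sigma)-\mu)z}$, so $g$ is bounded on the half-plane $\operatorname{Re}z\ge0$. On the imaginary axis the columns of $A(z)$ are unit vectors, so $|g|\le1$ there. Hence $|g|\le1$ on the whole half-plane. (Apply the maximum modulus principle to $g(z)/(1+\epsilon z)$, which tends to zero at infinity in the half-plane, and let $\epsilon\downarrow0$.) Now $g$ is real on the real axis, and $\Theta^TA(0)=I$ gives $g(0)=1$. Therefore
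$$0\ge g'(0)=\mu+\operatorname{tr}\Theta^TA'(0)=\mu-\sum_{i,j}c_{ij}\theta_{ij}^2.\qquad\blacksquare$$

## THE DESCENT EQUATION FOR THE MATCHING PROBLEM

Give $O(m)$ the metric induced by $\langle U,V\rangle=\operatorname{tr}U^TV$, and write $H_k=\Theta^TQ_k\Theta$. For skew-symmetric $\Omega$, the derivative of $\phi(\Theta e^{t\Omega})$ at $t=0$ is $\langle\sum_k(H_kN_k-N_kH_k),\Omega\rangle$. The first argument is itself skew-symmetric, so by (1) the equation of steepest descent for $f/2$ is
$$\dot\Theta=\sum_{k=1}^n\bigl(Q_k\Theta N_k-\Theta N_k\Theta^TQ_k\Theta\bigr).\tag{4}$$
The equation printed in [1] is (4) written for $\Theta^T$, with the reversal of sign noted above.

Let $\pi$ be a best match. Renumbering the $x$'s replaces $\Theta$ by $\Pi^T\Theta$, which is an isometry, so we may assume $\Pi=I$. Because the columns of $\Theta$ are unit vectors,
$$f(\Theta)-f(I)=\sum_{i\ne j}(c_{ij}-c_{jj})\,\theta_{ij}^2.\tag{5}$$
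Exchanging the partners of $y_i$ and $y_j$ raises $\eta$ by
$$d_{ij}=c_{ij}+c_{ji}-c_{ii}-c_{jj}\ge0 .$$

Suppose first that $d_{ij}>0$ for all $i<j$. Putting $\Theta=e^\Omega$ in (5), with $\omega_{ji}=-\omega_{ij}$, gives
$$f(e^\Omega)-f(I)=\sum_{i<j}d_{ij}\,\omega_{ij}^2+O(\|\Omega\|^3).\tag{6}$$
This recovers Brockett's diagonal Hessian. The linearization of (4) at the equilibrium $I$ is therefore $\dot\omega_{ij}=-\tfrac12d_{ij}\omega_{ij}$, and $I$ is exponentially stable.

Suppose instead that $d_{ij}=0$ for some $i<j$. At the rotation through an angle $t$ in the $(i,j)$ plane, the right side of (5) is $d_{ij}\sin^2t=0$. By Theorem 1 these rotations all minimize $f$, so they are all equilibria. They come arbitrarily close to $I$, which is therefore not an attractor.

Finally, if (2) holds, the triangle inequality shows that each $x$ is strictly nearer to its partner than to any other $y$. The best match is then unique. The same is true with the two sets interchanged.

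Together with Theorem 1, this proves the following.

**Theorem 2** (cf. Brockett [1, Theorem 5]). *Let $x_1,\dots,x_m$ and $y_1,\dots,y_m$ be arbitrary points of $\mathbb E^n$, and let $\pi$ be a best match, with permutation matrix $\Pi$.*

*(a) On $O(m)$, the matrix $\Pi$ is a global minimum of $f$, and hence a global maximum of $\sum_k\operatorname{tr}\Theta^TQ_k\Theta N_k$.*

*(b) The matrix $\Pi$ is an attractor for (4) if and only if no permutation differing from $\pi$ by a transposition is also a best match. In that case nearby solutions converge to $\Pi$ exponentially.*

*(c) The condition in (b) holds whenever the best match is unique. In particular, it holds under (2), and under (2) with the two point sets interchanged.*

We add two remarks, neither of which is needed for the proof.

First, when there are ties, the *set* $S$ of minima of $f$, which contains every best match, is still asymptotically stable. A polynomial has only finitely many critical values on a nonsingular real algebraic set [8, Corollary 2.8], so for small $\epsilon>0$ the only critical value of $f$ below $\mu+\epsilon$ is $\mu$. The sets $\{f<\mu+\epsilon\}$ are forward invariant under (4), and by compactness they form a neighborhood basis of $S$. Every limit point of a gradient trajectory is critical, so for small $\epsilon$ the solutions starting in these sets approach $S$.

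Second, Theorem 4 of [1], which we have not used, can be read off from (4) and (6) in the usual way. It concerns $\operatorname{tr}\Theta^TQ\Theta N$ for symmetric $Q$ and $N$ with simple spectra. After diagonalization, this is the case $n=1$ with distinct $x$'s and distinct $y$'s. By (4), $\Theta$ is stationary exactly when $\Theta^TQ\Theta$ commutes with $N$, that is, when it is diagonal. This means that $\Theta$ is one of the $2^m m!$ signed permutation matrices. Changing the signs of columns does not affect $f$, and the expansion (6) is valid at any permutation $\pi$, with
$$d_{ij}=2(x_{\pi(i)}-x_{\pi(j)})(y_i-y_j)\ne0 .$$
These numbers are all positive exactly when $\pi$ orders the two lists alike, and all negative exactly when it orders them oppositely. The trace thus has $2^m$ local maxima and $2^m$ local minima, corresponding respectively to these two orderings.
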